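# Gradient Thinning: The Additive Regret of Data Selection in Convex Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Supervised kernel thinning compresses a regression dataset by balancing the averages that determine the fitted model. We extend this idea to nonsmooth convex losses and use it to answer a question of Hanneke, Moran, Shlimovich and Yehudayoff: what additive regret can empirical risk minimization (ERM) achieve when trained on $n$ examples selected from a larger dataset? For convex Lipschitz losses in $d$ dimensions and unweighted examples, the answer is $\Theta(\min\{1,d/n\})$, for every norm and every ERM. For bounded least squares it is $\Theta(\sqrt{\min\{d,n\}}/n)$. Up to a factor $\sqrt{\log n}$, the latter rate extends to all convex Lipschitz losses of a linear predictor, and to arbitrary convex Lipschitz losses on the Euclidean ball once the learner is regularized. Along the way, we show that nonsmooth strongly convex losses have regret $\widetilde\Theta(\min\{d,n\}/n^2)$.

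## 1 Introduction

In coreset construction, one usually seeks a few points that reproduce the full loss at every parameter. In *data selection*, the learning rule is fixed, and one asks only that the model trained on the selected points perform well on the full dataset. We determine how many points this weaker goal requires in convex learning.

Hanneke et al. [13, 14] formalized data selection for ERM. Their guarantees for regression and convex optimization are multiplicative, and they ask for the corresponding *additive* regret when the parameter and example spaces are compact [13]. Subsequent work has refined the multiplicative theory; see Zhang [21] for weighted selection and Borodow [4] for unweighted selection. The latter also surveys results for means and for smooth strongly convex objectives.

Two approaches give additive bounds. The first is random sampling. For convex Lipschitz losses on the Euclidean ball, Carmon et al. [8] show that every ERM has regret $\widetilde O(d/n)+O(n^{-1/2})$, matching a lower bound of Feldman [11] up to a logarithm. In other norms the second term is a Rademacher complexity, which can be as large as $\sqrt{d/n}$.

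The second is discrepancy minimization. Karnin and Liberty [15] approximate analytic losses of an inner product uniformly, with error $O(\sqrt d/n)$. Gong, Choi and Dwivedi [12] run kernel thinning [10] with a label-dependent kernel and obtain fast rates for ridge regression. Both rely on smoothness, and uniform approximation cannot do without it. Already for the loss $|\langle x,w\rangle|$, the uniform error of $n$ weighted points can be $\Omega_d(n^{-1/2-3/(2d-2)})$ [5].

Our goal is to remove the square-root term without smoothness and without weights. Following [12], we split the loss into a linear part that carries the labels and a nonnegative part. We balance the first and require only a multiplicative guarantee for the second.

**Our contributions.** In Sec. 3 we introduce two selection procedures, GT-Walk and GT-Gibbs. In Sec. 4 we give upper bounds for them and lower bounds against all selections. The table summarizes the unweighted results for $n\ge d$, with tildes hiding at most one factor of $\log n$.

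| Losses and learner | Previous upper bound | This work |
|---|---|---|
| Convex Lipschitz, any norm, any ERM | $\widetilde O(d/n)$ plus a term of order at least $n^{-1/2}$ [8] | $\Theta(d/n)$ (Thm. 1) |
| Least squares, any ERM | $O(\sqrt d/n)$ [15] | $\Omega(\sqrt d/n)$ (Thm. 2) |
| Lipschitz linear prediction, any ERM | $O(n^{-1/2})$ | $\widetilde\Theta(\sqrt d/n)$ (Thm. 2) |
| Strongly convex Lipschitz, ERM | $O(1/n)$ [20] | $\widetilde\Theta(d/n^2)$ (Thm. 3) |
| Convex Lipschitz, Euclidean, regularized ERM | $O(n^{-1/2})$ [20] | $\widetilde O(\sqrt d/n)$ (Cor. 1) |

Prop. 2 treats weighted selection, for which the budget needed for regret $\varepsilon$ in least squares is $\Theta(\min\{d,\varepsilon^{-2}\})$.

## 2 Problem setup

Let $W\subset\mathbb R^d$ be compact and convex. A dataset $D=(f_1,\dots,f_N)$ consists of convex losses on $W$. A *selection* $S$ is a nonempty tuple of at most $n$ indices from $[N]$, with repetitions allowed. For any indexed quantity $(a_i)$, write
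$$\bar a=\frac1N\sum_{i=1}^N a_i\qquad\text{and}\qquad a_S=\frac1{|S|}\sum_{i\in S}a_i .$$
The excess loss is $\mathcal E(w)=\bar f(w)-\min_W\bar f$. The symbols $c,C$ denote positive universal constants that may change between occurrences, and $B_2^d$ is the Euclidean unit ball.

**Additive regret.** An ERM is any rule $A$ with $A(S)\in\arg\min_W f_S$. For a class $\mathcal C$ of datasets and a rule $A$, define
$$\operatorname{Reg}(n;\mathcal C,A)=\sup_{D\in\mathcal C}\ \min_S\ \mathcal E(A(S)).$$
As in [13], the selector sees the whole dataset.

**Loss classes.** We consider four classes.

- $\mathsf{Lip}(\|\cdot\|)$: $W$ is the unit ball of a norm $\|\cdot\|$, and each $f_i$ is 1-Lipschitz in that norm.
- $\mathsf{Lin}$: $W=B_2^d$ and $f_i(w)=\phi_i(\langle x_i,w\rangle)$, where $\|x_i\|_2\le1$ and $\phi_i:\mathbb R\to\mathbb R$ is convex and 1-Lipschitz. This includes the hinge, absolute and quantile losses.
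- $\mathsf{LS}\subset\mathsf{Lin}$: on $W$, $f_i(w)=\frac14(\langle x_i,w\rangle-y_i)^2$ with $|y_i|\le1$.
- $\mathsf{SC}(L,\lambda)$: $W$ is arbitrary, and each $f_i$ is $L$-Lipschitz and $\lambda$-strongly convex on $W$ in the Euclidean norm.

## 3 Selecting data by thinning

### 3.1 Selected estimators: what must be preserved

Fix a minimizer $w^\star$ of $\bar f$. An $L$-Lipschitz convex function on $W$ extends to one on $\mathbb R^d$; for $\mathsf{Lin}$ we use the given formula. First-order optimality and the subgradient sum rule give $g_i\in\partial f_i(w^\star)$ with dual norm $\|g_i\|_*\le L$ and $\langle\bar g,w-w^\star\rangle\ge0$ on $W$. As in [8], define the Bregman remainders
$$b_i(w)=f_i(w)-f_i(w^\star)-\langle g_i,w-w^\star\rangle .$$
They are nonnegative, $2L$-Lipschitz and zero at $w^\star$. Moreover,
$$\mathcal E(w)=\langle\bar g,w-w^\star\rangle+\bar b(w).\tag{1}$$
Any minimizer $\hat w$ of $f_S$ satisfies $f_S(\hat w)\le f_S(w^\star)$, which rearranges to the basic inequality
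$$\langle\bar g,\hat w-w^\star\rangle+b_S(\hat w)\le\|g_S-\bar g\|_*\,\|\hat w-w^\star\|.\tag{2}$$
Thus $g_S$ must approximate $\bar g$ accurately, whereas $b_S$ need only dominate a constant fraction of $\bar b$.

### 3.2 Background on supervised kernel thinning

For ridge regression with a kernel $\mathbf k$, Gong et al. [12] thin with the kernel $\mathbf k^2(x,x')+\mathbf k(x,x')yy'$. The second summand balances the part of the loss that is linear in the predictor. The first gives a multiplicative guarantee for the quadratic part.

For a general loss, the analogue of the second summand is the *gradient kernel* $\langle g_i,g_j\rangle$, which has rank at most $d$. The first summand has no useful analogue, because the $b_i$ may have arbitrary kinks. We therefore obtain the multiplicative guarantee from the randomness left over after balancing. Unlike the gradient coresets of [18], we match subgradients at a single point.

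### 3.3 Gradient thinning

#### 3.3.1 GT-Walk

Assume $n\le N$, since otherwise we select everything. GT-Walk starts with weight $n/N$ on every example and moves the weights randomly to $\{0,1\}$, holding the weighted gradient sum fixed until $O(d)$ fractional weights remain. It is the cube method [9] with the sub-isotropic steps of Bansal and Garg [2] and Bansal [1]. App. A gives the construction and a self-contained proof of the following guarantee, adapted from [1].

**Lemma 1 (Guarantees for GT-Walk).** *GT-Walk returns a random set $S$ of $n$ distinct indices such that:*

*(a) $\|g_S-\bar g\|_*\le\frac{3d}{n}\max_i\|g_i\|_*$ for every norm;*

*(b) $\mathbb E\|g_S-\bar g\|_2^2\le\frac{2d}{n^2}\max_i\|g_i\|_2^2$;*

*(c) $\mathbb E\max_{a\in\mathcal T}(\frac12\bar a-a_S)_+\le\frac{10}{n}\log(1+|\mathcal T|)$ for every finite $\mathcal T\subset[0,1]^N$.*

Applying (c) to level sets controls the remainders uniformly.

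**Proposition 1 (Multiplicative guarantee).** *Let $K\subset W$ and suppose that $0\le b_i\le H$ on $K$. Let $\mathcal N(\epsilon)$ be the size of a smallest $\epsilon$-net of $K$ in the pseudometric $\max_i|b_i(w)-b_i(w')|$, and put $h_j=2^{-j}H$. Then $Y_K=\sup_{w\in K}(\bar b(w)-12b_S(w))_+$ satisfies*
$$\mathbb EY_K\le\frac{20}{n}\sum_{j\ge1}h_j\log\big(1+\mathcal N(h_j/3)\big).\tag{3}$$
*In particular, if $L=1$ and $K=\{w\in W:\|w-w^\star\|\le\rho\}$, then $\mathbb EY_K\le C\rho d/n$.*

By (1) and (2), every minimizer $\hat w$ of $f_S$ that lies in $K$ satisfies
$$\mathcal E(\hat w)\le12\,\|g_S-\bar g\|_*\,\|\hat w-w^\star\|+Y_K.\tag{4}$$

#### 3.3.2 GT-Gibbs

For strongly convex losses, (4) loses a factor $\sqrt d$. To recover it we use the stability of ERM. This requires a balanced design in which replacing one example typically changes the probability of the selection by only a constant factor.

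Take $L=1$ and $n\ge2$, and set
$$\tilde g_i=g_i-\bar g,\qquad m=\lfloor n/2\rfloor,\qquad\sigma^2=8\log(2n^2),\qquad\varphi(x)=e^{-\|x\|_2^2/(2\sigma^2)}.$$
Let $\mathbb E_0$ denote expectation over independent uniform indices, and define
$$\Psi_k(x)=\mathbb E_0\,\varphi\Big(\sum_{l=1}^k\tilde g_{I_l}-x\Big).$$
Let $x^\circ$ maximize $\Psi_m$, and put $Z=\Psi_m(x^\circ)$. GT-Gibbs draws $I\in[N]^m$ with density
$$q(I)=\varphi(\xi)/Z,\qquad\text{where}\quad\xi=\sum_{l=1}^m\tilde g_{I_l}-x^\circ,\tag{5}$$
relative to the uniform law. It then appends a fixed tuple $S_0$ of $n-m$ indices whose centered gradients sum to nearly $-x^\circ$.

The law (5) is a soft form of rerandomization [19], centered at the *mode* of $\Psi_m$. This centering makes $\xi$ sub-Gaussian for every dataset, and it also ensures that $S_0$ exists (Lem. 3).

## 4 Main results

### 4.1 Convex Lipschitz losses

**Theorem 1 (Convex Lipschitz losses).** *For all $d,n\ge1$, every norm on $\mathbb R^d$ and every ERM $A$,*
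$$c\min\{1,d/n\}\le\operatorname{Reg}(n;\mathsf{Lip}(\|\cdot\|),A)\le C\min\{1,d/n\}.$$

The proof is in App. B. Compared with random sampling [8], selection removes the Rademacher term, and with it all dependence on the geometry. The lower bound holds for every minimizer of every selection, so no tie-breaking rule avoids the linear dependence on $d$.

### 4.2 Linear prediction

**Theorem 2 (Linear prediction).** *For all $d,n\ge1$ and every ERM $A$,*
$$c\,\frac{\sqrt{\min\{d,n\}}}{n}\le\operatorname{Reg}(n;\mathsf{LS},A)\le\operatorname{Reg}(n;\mathsf{Lin},A)\le C\,\frac{\sqrt{\min\{d\log(2n),n\}}}{n}.$$
*For $\mathsf{LS}$, the upper bound holds without the logarithm.*

The proof is in App. C. The last sentence follows from [15]; our contributions are the lower bound and the upper bound for nonsmooth losses. For example, $\widetilde O(\sqrt d/\varepsilon)$ unweighted examples suffice to train a norm-constrained support vector machine to regret $\varepsilon$. By [5], uniform approximation cannot give this dependence on $\varepsilon$ for $\mathsf{Lin}$ when $d\ge5$.

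### 4.3 Strong convexity and regularization

**Theorem 3 (Strongly convex losses).** *For all $d,n\ge1$ and $L,\lambda>0$, the ERM $A$ satisfies*
$$c\,\frac{L^2\min\{d,n\}}{\lambda n^2}\le\operatorname{Reg}(n;\mathsf{SC}(L,\lambda),A)\le C\,\frac{L^2\min\{d\log(2n),\,d^{3/2},\,n\}}{\lambda n^2}.$$

The proof is in App. D. Gradient balance alone gives $\|\hat w-w^\star\|_2=O(\sqrt d/n)$. For smooth losses one can square this distance, but for Lipschitz losses it yields regret only of order $1/n$. Thm. 3 shows that the rate $n^{-2}$ needs no smoothness.

Let $A_\lambda$ minimize $f_S(w)+\frac\lambda2\|w\|_2^2$ over $B_2^d$. We continue to measure its regret in the unregularized loss.

**Corollary 1 (Regularized ERM).** *For $\lambda=\sqrt{\min\{d\log(2n),n\}}/n$,*
$$\operatorname{Reg}(n;\mathsf{Lip}(\|\cdot\|_2),A_\lambda)\le C\lambda .$$
*If $k=\min\{d-1,n\}\ge100$, then every $\lambda\ge0$ incurs regret at least $\sqrt k/(700n)$.*

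Regularization therefore improves the rate of Thm. 1 by a factor of nearly $\sqrt d$.

### 4.4 Weighted selection

Hanneke et al. [13] also let the selector assign nonnegative weights. They prove that $2d$ weighted examples give zero regret in unconstrained linear regression. The next result extends this fact and determines the weighted budget for additive regret.

**Proposition 2 (Weighted selection).** *Consider the ERM of minimum Euclidean norm. For any convex Lipschitz losses on $W$, some weighted selection of at most $2d$ examples has zero regret. For $\mathsf{LS}$ and $\varepsilon\in(0,1)$, the smallest weighted budget that guarantees regret at most $\varepsilon$ is $\Theta(\min\{d,\varepsilon^{-2}\})$.*

The proof is in App. E. By Thm. 2, the unweighted budget is $\Theta(\min\{\sqrt d/\varepsilon,\varepsilon^{-2}\})$. Weights thus improve the order of the budget exactly when $\varepsilon\ll d^{-1/2}$.

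## 5 Conclusions

We determined the additive regret of data selection up to constants for convex Lipschitz losses and for least squares. For nonsmooth linear prediction and for strongly convex losses, factors of $\sqrt{\log n}$ and $\log n$ remain between our bounds.

Both procedures use subgradients at the full-data solution, so they compress a dataset but do not accelerate the first fit. GT-Walk takes $O(Nd^2)$ expected steps, each requiring a semidefinite program of dimension $O(d)$. We do not know an efficient implementation of GT-Gibbs.

## References

[1] N. Bansal. On a generalization of iterated and randomized rounding. STOC, 2019.

[2] N. Bansal and S. Garg. Algorithmic discrepancy beyond partial coloring. STOC, 2017.

[3] R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer, and J. Ullman. Algorithmic stability for adaptive data analysis. STOC, 2016.

[4] E. Borodow. The value of labels in data selection for least squares. arXiv:2611.28169, 2026.

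[5] J. Bourgain, J. Lindenstrauss, and V. Milman. Approximation of zonoids by zonotopes. Acta Math. 162, 1989.

[6] O. Bousquet and A. Elisseeff. Stability and generalization. JMLR 2, 2002.

[7] T. Burla and R. Livni. All ERMs can fail in stochastic convex optimization: Lower bounds in linear dimension. arXiv:2602.08350, 2026.

[8] D. Carmon, R. Livni, and A. Yehudayoff. The sample complexity of ERMs in stochastic convex optimization. AISTATS, 2024.

[9] J.-C. Deville and Y. Tillé. Efficient balanced sampling: The cube method. Biometrika 91, 2004.

[10] R. Dwivedi and L. Mackey. Kernel thinning. JMLR 25, 2024.

[11] V. Feldman. Generalization of ERM in stochastic convex optimization: The dimension strikes back. NeurIPS, 2016.

[12] A. Gong, K. Choi, and R. Dwivedi. Supervised kernel thinning. NeurIPS, 2024.

[13] S. Hanneke, S. Moran, A. Shlimovich, and A. Yehudayoff. Data selection for ERMs. COLT, 2025.

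[14] S. Hanneke, S. Moran, A. Shlimovich, and A. Yehudayoff. Open problem: Data selection for regression tasks. COLT, 2025.

[15] Z. Karnin and E. Liberty. Discrepancy, coresets, and sketches in machine learning. COLT, 2019.

[16] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[17] V. Milman. Almost Euclidean quotient spaces of subspaces of a finite-dimensional normed space. Proc. AMS 94, 1985.

[18] B. Mirzasoleiman, J. Bilmes, and J. Leskovec. Coresets for data-efficient training of machine learning models. ICML, 2020.

[19] K. L. Morgan and D. B. Rubin. Rerandomization to improve covariate balance in experiments. Ann. Statist. 40, 2012.

[20] S. Shalev-Shwartz, O. Shamir, N. Srebro, and K. Sridharan. Learnability, stability and uniform convergence. JMLR 11, 2010.

[21] G. Zhang. Exact risk ratios for weighted data selection in linear regression. arXiv:2608.28007, 2026.

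[22] T. Zhang. Covering number bounds of certain regularized linear function classes. JMLR 2, 2002.

## A Background on GT-Walk

The steps of the walk come from the following form of a lemma in [2].

**Lemma 2 (Sub-isotropic directions).** *If $V\subset\mathbb R^M$ is a subspace with $\dim V\ge M/2$, there is $U\succeq0$ with trace one, range in $V$, and $U\preceq2\operatorname{diag}(U)$.*

*Proof.* Let $\mathcal U$ be the compact convex set of trace-one positive semidefinite matrices with range in $V$. If the claim fails, strict separation from the semidefinite cone gives $Y\succeq0$ with $\langle Y,2\operatorname{diag}(U)-U\rangle<0$ on $\mathcal U$. By compactness we may take $Y\succ0$.

Put $\Lambda=\operatorname{diag}(Y)$. Taking $U=vv^\top$ shows that $v^\top Yv>2v^\top\Lambda v$ for all nonzero $v\in V$. The positive definite matrix $\Lambda^{-1/2}Y\Lambda^{-1/2}$ then has at least $M/2$ eigenvalues above 2. This is impossible, since its trace is $M$. ∎

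**The algorithm.** Start from $p=(n/N,\dots,n/N)$ and repeat the following until $p\in\{0,1\}^N$.

1. If at least $2d+2$ coordinates are fractional, let $J$ contain $2d+2$ of them and put $V=\{v\in\mathbb R^J:\sum v_i=0,\ \sum v_ig_i=0\}$. Otherwise, let $J$ contain two of them and put $V=\{v\in\mathbb R^J:\sum v_i=0\}$.
2. Take $U$ from Lem. 2 and write $U=\sum_kv_kv_k^\top$ with at most $|J|$ vectors $v_k\in V$.
3. Let $s>0$ be the largest number such that $p\pm sv_k\in[0,1]^N$ and $\|sv_k\|_1\le1$ for all $k$. Add $\Delta=\pm sv_k$ to $p$, choosing $k$ and the sign uniformly.

The output $S$ is the support of $p$. Since $\sum p_i=n$ throughout, there is never exactly one fractional coordinate, and $|S|=n$. Given the past, each step is symmetric and satisfies
$$\|\Delta\|_1\le1\qquad\text{and}\qquad\mathbb E\langle z,\Delta\rangle^2\le2\sum_iz_i^2\,\mathbb E\Delta_i^2\quad\text{for all }z.\tag{6}$$

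At each step, either some outcome makes a new coordinate integral or $\mathbb E\|\Delta\|_2^2\ge|J|^{-2}$. Hence the number of integral coordinates plus $\|p\|_2^2$ increases in expectation by at least $(2d+2)^{-2}$. This quantity is at most $2N$, so the expected number of steps is $O(Nd^2)$.

### A.1 Proof of Lem. 1: Guarantees for GT-Walk

Let $p'$ be the first state with at most $2d+1$ fractional coordinates. Then $\sum p_i'g_i=n\bar g$, and only these coordinates move afterwards. This gives (a).

Condition on $p'$. The later increments are orthogonal in $L^2$, and the expected squared increments of coordinate $i$ sum to $p_i'(1-p_i')$. By (6),
$$n^2\,\mathbb E\|g_S-\bar g\|_2^2\le2\sum_ip_i'(1-p_i')\|g_i\|_2^2\le\frac{2d+1}{2}\max_i\|g_i\|_2^2,$$
which gives (b).

For (c), fix $a\in[0,1]^N$ and put $\theta_i=-a_i/10$. Define
$$\Phi(p)=\sum_i\big[\theta_ip_i+4\theta_i^2p_i(1-p_i)\big].$$
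A step changes $\Phi$ by $X-4Q$, where
$$X=\sum_i\big(\theta_i+4\theta_i^2(1-2p_i)\big)\Delta_i\qquad\text{and}\qquad Q=\sum_i\theta_i^2\Delta_i^2 .$$
By (6), we have $|X|\le0.14$, $4Q\le0.04$ and $\mathbb EX^2\le2(1.4)^2\mathbb EQ\le4\mathbb EQ$. By symmetry of the step,
$$\mathbb Ee^{X-4Q}=\mathbb E[e^{-4Q}\cosh X]\le\mathbb E[e^{-4Q}+0.6X^2]\le1+0.6\,\mathbb E[X^2-4Q]\le1 .$$
Thus $e^{\Phi}$ is a bounded supermartingale. Initially $\Phi\le-0.06\,n\bar a$, and finally $\Phi=-na_S/10$. Therefore
$$\mathbb E\exp\big(\tfrac n{10}(\tfrac12\bar a-a_S)\big)\le1.$$
Summing over $a\in\mathcal T\cup\{0\}$ and applying Jensen's inequality proves (c). ∎

### A.2 Proof of Prop. 1: Multiplicative guarantee

For each $j$, take a smallest $(h_j/3)$-net of $K$. For $v$ in this net, put $a_i^v=\mathbf 1\{b_i(v)>2h_j/3\}$, and let $Y_j=\max_v(\frac12\overline{a^v}-a^v_S)_+$. If $v$ is the net point for $w$, then
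$$\mathbf 1\{b_i(w)>h_j\}\le a_i^v\le\mathbf 1\{3b_i(w)>h_j\}.$$
Consequently,
$$\frac1N\sum_{i=1}^N\mathbf 1\{b_i(w)>h_j\}\le\frac2n\sum_{i\in S}\mathbf 1\{3b_i(w)>h_j\}+2Y_j .$$
The sum $\sum_{j\ge1}h_j\mathbf 1\{x>h_j\}$ is at least $x$ for $x\in[0,H]$ and at most $2x$ for all $x\ge0$. Multiplying the last display by $h_j$ and summing gives $\bar b(w)\le12b_S(w)+2\sum_jh_jY_j$. Lem. 1(c) now yields (3).

For the special case, take $H=2\rho$. Since each $b_i$ is 2-Lipschitz, the volumetric bound gives $\mathcal N(h_j/3)\le(1+6\cdot2^j)^d$, and the series in (3) is at most $C\rho d$. ∎

## B Proof of Thm. 1: Convex Lipschitz losses

Apply (4) with $K=W$ and $\rho=2$. By Lem. 1(a) and Prop. 1, some outcome of GT-Walk has $\mathcal E(\hat w)\le Cd/n$ for every minimizer $\hat w$. Also $\mathcal E\le2$ on $W$. This proves the upper bound.

For the lower bound, we claim that there are datasets on which every minimizer of every selection satisfies, respectively,
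$$\mathcal E(\hat w)\ge1/(128n)\qquad\text{for all }d\ge1,\tag{7}$$
$$\mathcal E(\hat w)\ge c\min\{d,n\}/n\qquad\text{for all }d\ge28.\tag{8}$$
Together these claims prove the theorem.

### B.1 Proof of claim (7)

Let $t=t(w)$ be a linear functional of dual norm one. Take one copy of $\frac14(t-1)^2$ and $3n$ copies of $t^2/(12n)$. In the Euclidean case this dataset belongs to $\mathsf{LS}$. Here $N=3n+1$ and $4N\mathcal E=2(t-\frac12)^2$.

A selection that omits the first loss is minimized at $t=0$. A selection with $n_1\ge1$ copies of it and $n_0\le n$ other examples is minimized at $t=n_1/(n_1+n_0/(3n))\ge3/4$. In both cases $\mathcal E\ge1/(32N)\ge1/(128n)$. ∎

### B.2 Proof of claim (8)

Each loss will have three parts. The first penalizes selecting many rare examples. The second creates regions whose loss is visible only to unselected rare examples. The third steers the minimizer into such a region. The second part adapts Feldman [11], and the third follows the idea of encoding the sample in the minimizer, as in [7]. Borodow [4] combines a cap on rare examples with a covering obstruction in least squares.

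**Step I: Coordinates.** Milman's quotient-of-subspace theorem [17] gives a universal $\alpha\in(0,\frac12]$ with the following property. For every norm on $\mathbb R^d$ with unit ball $W$, there are a subspace $E$, an integer $k\ge d/2$ and a linear map $Q:E\to\mathbb R^k$ such that
$$2\alpha B_2^k\subset Q(W\cap E)\subset B_2^k .$$

Let $r=\min\{n,\lfloor d/28\rfloor\}$, so that $k-2\ge12r$. By Hoeffding's inequality, a greedy choice of normalized sign vectors gives at least $e^{(k-2)/8}\ge4^r$ unit vectors in $\mathbb R^{k-2}$ with pairwise inner products at most $\frac12$. Assign a different one, $v_T$, to each $r$-element set $T\subset[2r]$.

The functionals $(Qw)_1$, $(Qw)_2$ and $\langle(0,0,v_T),Qw\rangle$ have norm at most one on $E$. Extend them by the Hahn–Banach theorem to functionals $s$, $t$ and $\ell_T$ of norm at most one on $\mathbb R^d$. Lifting $(s_0,t_0,0)$ and $(s_0,t_0,\alpha v_T)$ through $Q$ gives the following fact.

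**(P)** For any $s_0,t_0\in[0,\alpha]$, there is $w\in W$ with $s(w)=s_0$ and $t(w)=t_0$. We may further require either that all $\ell_T(w)=0$, or that $\ell_T(w)=\alpha$ for one prescribed $T$ and $\ell_{T'}(w)\le\alpha/2$ for all $T'\ne T$.

**Step II: The dataset.** Take $4n$ examples of type 0 and one example of each *rare* type $j\in[2r]$, so that $N\le6n$. Define
$$B_0=\tfrac rn|s|,\qquad H_0=0,\qquad B_j=|s-\alpha|,\qquad H_j=\max_{T\ni j}(\ell_T-\alpha/2)_+\quad(j\ge1).$$

Choose $a_0,\dots,a_{2r}\in(0,\alpha)$ linearly independent over $\mathbb Q$. The averages $a_S$ over all selections form a finite set $\mathcal A$. By independence, the value $a=a_S$ determines the set $R(a)$ of rare types in $S$.

If $|R(a)|\le r$, choose an $r$-set $T(a)$ disjoint from $R(a)$ and put $\chi_a=(\alpha-\ell_{T(a)})_+$. Otherwise put $\chi_a=0$. Note that $0\le\chi_a\le2$ on $W$. With $\gamma=\frac14\min_{a\ne a'\in\mathcal A}(a-a')^2$ and $\eta=r\alpha/(4N)$, define for $0\le j\le2r$
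$$G_j=\max_{a\in\mathcal A}\{at-a^2/2+\gamma\chi_a\}-a_jt\qquad\text{and}\qquad f_j=\tfrac13(B_j+H_j+\eta G_j).$$
Each of $B_j,H_j,G_j$ is convex and 1-Lipschitz; for $G_j$ the constant is at most $\alpha+\gamma$. Hence so is $f_j$.

**Step III: The minimizers.** Fix $S$ and let $a=a_S$. Keeping only the term $a$ in the maximum gives
$$G_S\ge-a^2/2+\gamma\chi_a .$$
When $t=a$, the term indexed by $a'\ne a$ contributes $-a^2/2-(a-a')^2/2+\gamma\chi_{a'}\le-a^2/2$ to $G_S$. Thus $G_S=-a^2/2$ whenever $t=a$ and $\chi_a=0$.

As a function of $s$, $B_S$ has a minimizer $s_0\in\{0,\alpha\}$. By (P), some point of $W$ has $s=s_0$, $t=a$, $\chi_a=0$ and $H_S=0$. This point minimizes $B_S$, $H_S$ and $G_S$ simultaneously. Every minimizer $\hat w$ of $f_S$ must therefore minimize all three. In particular, $\chi_a(\hat w)=0$.

**Step IV: The regret.** We compare $\hat w$ with the origin. We have $\bar H(0)=0$, and $N\bar B=4r|s|+2r|s-\alpha|$ takes its minimum $2r\alpha$ at the origin.

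*Case I: $|R(a)|\le r$.* Then $\ell_{T(a)}(\hat w)\ge\alpha$, so $N\bar H(\hat w)\ge r\alpha/2$.

*Case II: $|R(a)|>r$.* In $|S|B_S$, the coefficient of $|s-\alpha|$ exceeds $r$ and that of $|s|$ is at most $r$. Hence $s(\hat w)=\alpha$ and $N\bar B(\hat w)=4r\alpha$.

In both cases $\bar B+\bar H$ exceeds its value at the origin by at least $r\alpha/(2N)$. Since $|\bar G(\hat w)-\bar G(0)|\le1$, we obtain $\mathcal E(\hat w)\ge r\alpha/(12N)\ge r\alpha/(72n)$. ∎

## C Proof of Thm. 2: Linear prediction

### C.1 Upper bounds

**Reducing the dataset.** For a tuple $I$ of $M$ independent uniform indices, symmetrization and the contraction principle [16] give
$$\mathbb E\sup_{w\in W}\big|(f_I-\bar f)(w)-(f_I-\bar f)(0)\big|\le4/\sqrt M .$$
Taking $M=n$ gives regret at most $8/\sqrt n$. Taking $M=n^2$, we may replace $D$ by $n^2$ of its examples while changing $\mathcal E$ by at most $8/n$ everywhere. We therefore assume $N=n^2$.

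**Bounding the entropy.** Let $|u|_X=\max_i|\langle x_i,u\rangle|$. Let $\mathcal M(\epsilon)$ be the largest size of a subset of $W$ whose pairwise $|\cdot|_X$-distances exceed $\epsilon$. Each $b_i$ is a 2-Lipschitz function of $\langle x_i,w\rangle$, so $\mathcal N(\epsilon)\le\mathcal M(\epsilon/2)$. With $\kappa=\log(4N)$, we claim that
$$\log\mathcal M(\epsilon)\le\log2+4\kappa/\epsilon^2.\tag{9}$$

Put $\epsilon_0=\sqrt{\kappa/d}$. For $\epsilon\le\epsilon_0$, the volumetric bound in $\mathbb R^d$ modulo the kernel of $|\cdot|_X$ gives
$$\log\mathcal M(\epsilon)\le\log\mathcal M(\epsilon_0)+d\log(3\epsilon_0/\epsilon)\le\log2+4d+d\log(3\epsilon_0/\epsilon).$$
Apply (3) with $K=W$ and $H=4$, and split the series at $h_j/6=\epsilon_0$. This yields
$$\mathbb EY_W\le\frac Cn\Big(1+\frac{\kappa}{\epsilon_0}+d\epsilon_0\Big)\le\frac{C\sqrt{d\log(2n)}}{n}.$$
The bound for $\mathsf{Lin}$ follows from (4) and Lem. 1(b).

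**Proof of claim (9).** Bounds of this type are standard [22]; we use the Gaussian argument for dual Sudakov inequalities [16]. Let $\nu$ be the centered Gaussian measure with covariance $\tau^2I$, where $\tau^2=\epsilon^2/(8\kappa)$. By a union bound, $P=\{u:|u|_X\le\epsilon/2\}$ has $\nu(P)\ge\frac12$. By symmetry of $P$, $\nu(w+P)\ge e^{-1/(2\tau^2)}\nu(P)$ for $w\in W$. The translates of $P$ by the points of a separated set are disjoint, which gives (9).

**Least squares.** Karnin and Liberty [15] prove that any vectors $z_i\in B_2^{d+1}$ admit signs with $\|\sum\pm z_iz_i^\top\|_{\mathrm{op}}\le C\sqrt d$. Apply this to $z_i=(x_i,y_i)/\sqrt2$, noting that $f_i(w)=\langle z_i,(w,-1)/\sqrt2\rangle^2$. Keep the smaller sign class and repeat, for $T=\lceil\log_2(N/n)\rceil$ rounds in total. The remaining set has $|S|\le n$ and
$$\sup_W\Big|\bar f-\frac{2^T}{N}\sum_{i\in S}f_i\Big|\le\frac{C\sqrt d}{n}.$$
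Every minimizer of $f_S$ thus has excess loss at most $C\sqrt d/n$. If $S$ is empty, the same bound holds for every $w\in W$. ∎

### C.2 Lower bound

Let $k=\min\{d-1,n\}$. If $k<100$, the bound follows from (7). For $k\ge100$, we claim that some dataset in $\mathsf{LS}$ satisfies
$$\mathcal E(\hat w)\ge\sqrt k/(700n)\tag{10}$$
for every selection $S$, every $\lambda\ge0$ and every minimizer $\hat w$ of $f_S+\frac\lambda2\|\cdot\|_2^2$ over $W$.

**Proof of claim (10).** Let $e_0,\dots,e_k$ be coordinate vectors, $v=k^{-1/2}\sum_{j=1}^ke_j$ and $\epsilon=\sqrt k/(50n)$. Take one example $(e_j,1)$ for each $j\in[k]$, and $50n$ copies of $(\epsilon e_0,1)$. Then $N\le51n$ and
$$4N\bar f(w)=N-2\sqrt k\,\big(w_0+\langle v,w\rangle\big)+\Big[\sum_{j=1}^kw_j^2+\frac{k}{50n}w_0^2\Big],$$
where the bracket lies in $[0,1]$.

Let $n_0,\dots,n_k$ be the counts in $S$, and let $J=\{j\ge1:n_j>0\}$. The Karush–Kuhn–Tucker conditions give $\mu\ge0$, which includes the ridge term, such that
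$$(n_0\epsilon^2+\mu)\hat w_0=n_0\epsilon\qquad\text{and}\qquad(n_j+\mu)\hat w_j=n_j\quad(j\in[k]).$$
These conditions force $\hat w_j=0$ for $j\in[k]\setminus J$. This is immediate if $\mu>0$. If $\mu=0$, then $n_0=0$ because $1/\epsilon>1$, so some $j\in J$ has $\hat w_j=1$ and all other coordinates vanish.

*Case I: $|J|\le k/25$.* By Cauchy–Schwarz, $\langle v,\hat w\rangle\le\frac15$.

*Case II: $|J|>k/25$.* Since $\hat w_j\ge1/(1+\mu)$ on $J$ and $\|\hat w\|_2\le1$, we have $\mu\ge\sqrt k/5-1\ge\sqrt k/10$. Hence $\hat w_0\le n\epsilon/\mu\le\frac15$.

In both cases $\hat w_0+\langle v,\hat w\rangle\le\frac65$. Comparison with $(e_0+v)/\sqrt2$ gives
$$4N\mathcal E(\hat w)\ge2\big(\sqrt2-\tfrac65\big)\sqrt k-1\ge0.3\sqrt k,$$
which proves (10). ∎

## D Proof of Thm. 3 and Cor. 1: Strong convexity and regularization

All norms in this appendix are Euclidean. For the upper bounds, divide the losses by $L$ so that $L=1$. Each $b_i$ is $\lambda$-strongly convex and minimized at $w^\star$, so $b_i(w)\ge\frac\lambda2\|w-w^\star\|^2$. By (2),
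$$\|\hat w-w^\star\|\le2\|g_S-\bar g\|/\lambda.\tag{11}$$

For $n$ independent uniform examples, $\mathbb E\,\mathcal E(\hat w)\le4/(\lambda n)$ [20]. This gives the term $n$ in the minimum and settles $n=1$.

For the term $d^{3/2}$, run GT-Walk and apply Prop. 1 with $\rho=2\sqrt{6d}/(\lambda n)$. By Markov's inequality, some outcome has both $\|g_S-\bar g\|\le\sqrt{6d}/n$ and $Y_K\le C\rho d/n$. Then $\hat w\in K$ by (11), and (4) gives $\mathcal E(\hat w)\le Cd^{3/2}/(\lambda n^2)$.

For the term $d\log(2n)$, we use the following lemma, proved in App. D.3.

**Lemma 3 (Guarantees for GT-Gibbs).** *Let $I$ have density (5).*

*(a) There is a fixed tuple $S_0$ of length $n-m$ such that $S=(I,S_0)$ satisfies $n^2\,\mathbb E\|g_S-\bar g\|^2\le(\sigma^2+1)d$.*

*(b) The density satisfies $q\le2(1+2n)^d$.*

*(c) If $j$ is uniform on $[N]$ and independent of $I$, and $I'=(j,I_2,\dots,I_m)$, then $\mathbb P(q(I)>4q(I'))\le n^{-2}$.*

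Let $\hat w=\hat w(I)$ minimize $f_S$, and put
$$h=\frac{4}{\lambda n}\qquad\text{and}\qquad\Gamma=n\langle\bar g,\hat w-w^\star\rangle+\sum_{i\in S}b_i(\hat w).$$
Every summand of $\Gamma$ is nonnegative. By (2), (11) and Lem. 3(a),
$$\|\hat w-w^\star\|\le nh\qquad\text{and}\qquad\mathbb E\Gamma\le\frac h2\,n^2\,\mathbb E\|g_S-\bar g\|^2\le Chd\log(2n).\tag{12}$$
Split each remainder at height $h$. With $j$ as in Lem. 3(c), we claim that
$$\mathbb E\big(b_j(\hat w)-h\big)_+\le\frac{4\,\mathbb E\Gamma}{m}+\frac{2h}{n},\tag{13}$$
$$\mathbb E\min\{b_j(\hat w),h\}\le\frac{2\,\mathbb E\Gamma+Chd\log(2n)}{m}.\tag{14}$$
The left sides sum to $\mathbb E\,\bar b(\hat w)$, and the linear term in (1) is at most $\Gamma/n$. Since $m\ge n/3$, (12) gives
$$\mathbb E\,\mathcal E(\hat w)\le\frac{Cd\log(2n)}{\lambda n^2},$$
as required.

### D.1 Proof of claim (13)

We combine the stability of ERM [6] with the replacement argument used for private algorithms [3]. The objectives $nf_S$ for $I$ and $I'$ are $\lambda n$-strongly convex and differ by a 2-Lipschitz function. Adding their growth inequalities gives
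$$\lambda n\|\hat w(I)-\hat w(I')\|^2\le2\|\hat w(I)-\hat w(I')\|.$$
Since $b_j$ is nonnegative and 2-Lipschitz, it follows that $(b_j(\hat w(I))-h)_+\le b_j(\hat w(I'))$.

By (12), we always have $b_j(\hat w)\le2nh$. The event $q(I)>4q(I')$ therefore contributes at most $2h/n$. Its complement contributes at most
$$4\,\mathbb E_0\big[q(I')\,b_j(\hat w(I'))\big]=4\,\mathbb E\,b_{I_1}(\hat w(I))\le4\,\mathbb E\Gamma/m .$$
The last step holds because $q$ and $\hat w$ are symmetric in the entries of $I$. ∎

### D.2 Proof of claim (14)

Let $a_i(w)=\min\{b_i(w)/h,1\}$, which is $(2/h)$-Lipschitz. Take a net $\mathcal V$ of radius $h/(2n)$ in $\{w\in W:\|w-w^\star\|\le nh\}$, with $|\mathcal V|\le(1+4n^2)^d$. Define
$$X_v=\frac m2\,\bar a(v)-\sum_{l=1}^ma_{I_l}(v).$$
Since $e^{-x}\le1-x/2$ on $[0,1]$, we have $\mathbb E_0e^{X_v}\le1$. Jensen's inequality and Lem. 3(b) give
$$\mathbb E\max_vX_v\le\log\big(2(1+2n)^d|\mathcal V|\big)\le Cd\log(2n).$$
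Moving from $\hat w$ to its net point changes each $a_i$ by at most $1/n$. Hence
$$\frac m2\,\bar a(\hat w)\le\frac\Gamma h+\max_vX_v+1 .$$
Multiplying by $2h/m$ and taking expectations proves (14). ∎

### D.3 Proof of Lem. 3: Guarantees for GT-Gibbs

The vectors $\tilde g_i$ have mean zero and mean squared norm at most one. By Jensen's inequality,
$$\frac1N\sum_i\varphi(y+\tilde g_i)\ge e^{-1/(2\sigma^2)}\varphi(y)\ge\tfrac12\varphi(y).$$
Since $x^\circ$ maximizes $\Psi_m$, it follows that
$$\Psi_m\le Z\qquad\text{and}\qquad\Psi_{m-1}\le2\Psi_m\le2Z\qquad\text{on }\mathbb R^d.\tag{15}$$
We also use the identity
$$\varphi(y)e^{\langle v,y\rangle}=e^{\sigma^2\|v\|^2/2}\varphi(y-\sigma^2v).\tag{16}$$

**Proof of (a).** By (15) and (16),
$$\mathbb Ee^{\langle v,\xi\rangle}=e^{\sigma^2\|v\|^2/2}\,\frac{\Psi_m(x^\circ+\sigma^2v)}{Z}\le e^{\sigma^2\|v\|^2/2}\qquad\text{for all }v.$$
Expanding at $v=0$ gives $\mathbb E\xi=0$ and $\mathbb E\|\xi\|^2\le\sigma^2d$.

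Again by (15),
$$\pi_i:=\mathbb P(I_1=i)=\frac{\Psi_{m-1}(x^\circ-\tilde g_i)}{NZ}\le\frac2N .$$
The numbers $r_i=n/N-m\pi_i$ are therefore nonnegative, and they sum to $n-m$. Since $\mathbb E\xi=0$, we have $x^\circ=m\sum\pi_i\tilde g_i$, and so $\sum r_i\tilde g_i=-x^\circ$.

By Carathéodory's theorem, we may keep these three properties while making at most $d+1$ of the $r_i$ nonzero. Their fractional parts then sum to an integer $s\le d$. Take $\lfloor r_i\rfloor$ copies of each $i$, and draw $s$ further indices independently with probabilities proportional to the fractional parts. The resulting sum of centered gradients has mean $-x^\circ$ and total variance at most $s$. Fix an outcome $S_0$ with
$$\Big\|\sum_{i\in S_0}\tilde g_i+x^\circ\Big\|^2\le d .$$
Then $n(g_S-\bar g)$ equals $\xi$ plus this fixed vector, which proves (a).

**Proof of (b).** The sum $\sum_l\tilde g_{I_l}$ lies in the ball of radius $2m\le n$, which is covered by $(1+2n)^d$ unit balls. Under the uniform law, one of them has probability at least $(1+2n)^{-d}$. Evaluating $\Psi_m$ at its center gives $Z\ge\frac12(1+2n)^{-d}$. Finally, $q\le1/Z$.

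**Proof of (c).** Let $\Delta=g_j-g_{I_1}$, so that $\|\Delta\|\le2$ and
$$q(I)/q(I')=\exp\big(\langle\xi,\Delta\rangle/\sigma^2+\|\Delta\|^2/(2\sigma^2)\big).$$
Since $\sigma^2\ge16$, this ratio is at most $e^{9/8}<4$ whenever $\langle\xi,\Delta\rangle\le\sigma^2$. Write $\Delta_{ij}=g_j-g_i$. Summing over the values of $(I_1,j)$ and using (15) and (16),
$$\mathbb Ee^{\langle\xi,\Delta\rangle/4}=\frac1{N^2}\sum_{i,j}e^{\sigma^2\|\Delta_{ij}\|^2/32}\,\frac{\Psi_{m-1}(x^\circ-\tilde g_i+\sigma^2\Delta_{ij}/4)}{Z}\le2e^{\sigma^2/8}.$$
Markov's inequality gives $\mathbb P(\langle\xi,\Delta\rangle>\sigma^2)\le2e^{-\sigma^2/8}=n^{-2}$. ∎

### D.4 Regularization and the lower bound

Rescaling the losses and the domain shows that $\operatorname{Reg}(n;\mathsf{SC}(L,\lambda),A)=RL^2/\lambda$ for a number $R=R(n,d)$. For $0<\lambda\le1$, adding $\frac\lambda2\|w\|^2$ to each loss turns a dataset in $\mathsf{Lip}(\|\cdot\|_2)$ into one in $\mathsf{SC}(2,\lambda)$. It changes the excess loss by at most $\lambda/2$. Thus
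$$\operatorname{Reg}(n;\mathsf{Lip}(\|\cdot\|_2),A_\lambda)\le\lambda/2+4R/\lambda.\tag{17}$$
The upper bound of Cor. 1 follows from (17) and the upper bound of Thm. 3. Its lower bound is (10).

It remains to bound $R$ from below. If $k=\min\{d-1,n\}\ge100$, take $\lambda=\sqrt k/(700n)$. Then (10) and (17) give $R\ge\lambda^2/8\ge ck/n^2$.

If $k<100$, use the mean estimation example of [13]. On a unit segment, take one copy of $\frac12(t-1)^2$ and $2n-1$ copies of $\frac12t^2$. The full minimizer is $1/(2n)$, while every selected minimizer is either 0 or at least $1/n$. Hence $R\ge1/(8n^2)$. ∎

## E Proof of Prop. 2: Weighted selection

**Zero regret.** Choose $w^\star$ to be the minimizer of $\bar f$ of least Euclidean norm. The functions $\psi_i(w)=b_i(w)+\langle\bar g,w-w^\star\rangle$ are convex and nonnegative on $W$. By (1), the convex sets $C_i=\{w\in W:\psi_i(w)=0\}$ have intersection $\arg\min_W\bar f$.

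This intersection misses the open ball $O=\{w:\|w\|_2<\|w^\star\|_2\}$, while every $C_i$ contains $w^\star$. By Helly's theorem, there is a nonempty $J\subset[N]$ with $|J|\le d$ such that $\bigcap_{i\in J}C_i$ misses $O$.

Give weight one to each index in $J$. By the conic Carathéodory theorem, $\sum_{i\notin J}(g_i-\bar g)$ is a nonnegative combination of at most $d$ of its terms. We obtain weights $\omega_i$ on at most $2d$ examples with $\sum\omega_i(g_i-\bar g)=0$. Therefore
$$\sum_i\omega_i\big(f_i(w)-f_i(w^\star)\big)=\sum_i\omega_i\psi_i(w).$$
The minimizers of this function include $w^\star$ and lie in $\bigcap_{i\in J}C_i$. The one of least norm is thus $w^\star$.

**Least squares.** The upper bound on the budget follows from the preceding argument and the bound $8/\sqrt n$ in App. C.1.

For the lower bound, let $n\le d/2$ and take the examples $(e_j,1)$ for $j\in[2n]$. The optimality conditions of App. C.2 hold with weights in place of counts, so every minimizer $\hat w$ is supported on the at most $n$ selected coordinates. Hence
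$$8n\bar f(\hat w)\ge2n-2\sqrt n\,\|\hat w\|_2+\|\hat w\|_2^2\ge2n-2\sqrt n+1 .$$
The point $(2n)^{-1/2}\sum_je_j$ has $8n\bar f=2n-2\sqrt{2n}+1$. It follows that $\mathcal E(\hat w)\ge1/(10\sqrt n)$. Regret $\varepsilon$ therefore requires $n\ge\min\{d/2,\,1/(100\varepsilon^2)\}$. ∎
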